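# The Irreducible Approximation Gap in Simulation-free Latent SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent stochastic differential equations (SDEs) are usually fitted by variational inference (VI). Simulation-free VI lowers the cost by specifying the approximate posterior through its one-time marginals. Divergence-free corrections have made it exact for linear-Gaussian models, and richer marginals are being developed for nonlinear ones. We prove that in high dimension no such parameterization can match simulation-based VI on all models, and we determine the worst-case loss, including its constant. With $K$ latent dimensions, an $L$-Lipschitz drift, horizon $T$ and weakly informative observations, the loss is $\frac12KLT$ nats to leading order. A Gaussian process with fixed covariance achieves this value. Conversely, there are models on which simulation-based VI loses $o(KLT)$ nats, while every simulation-free posterior with up to $2^K$ gates and drift evaluations loses at least $(\frac12-\epsilon)KLT$. This lower bound is unconditional. Under a standard lattice assumption, the same bound holds for all polynomial-time simulation-free algorithms on an explicit neural SDE. The gap can cause simulation-free VI to select the wrong dynamics even with unlimited data.

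## 1 Introduction

A latent SDE explains a noisy time series by a hidden diffusion. Fitting one requires an approximation to the posterior over paths. Simulation-based VI gives this approximation a flexible drift and integrates it at every gradient step [1]. Simulation-free VI prescribes the marginals, derives a drift that produces them, and evaluates the objective at randomly chosen times [2, 3].

Smith, Trippe and Linderman [4] showed that the second approach had been paying for its speed with a restricted variational family. Their algorithm, Helmholtz-SDE, optimizes over drifts with the given marginals and has zero gap in linear-Gaussian models. Gauge Matching [5] has the same guarantee and also supports state-dependent noise. Mixtures [6] and autoregressive densities [7] remove the Gaussian restriction on the marginals. These developments raise a basic question: can a sufficiently rich simulation-free family do everything that simulation-based VI can?

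We show that it cannot. A method that evaluates both the drift and the score of its posterior can run that posterior backward in time. We construct a prior that repeatedly amplifies noise, records a hash of the result, and erases the original. Independent backward runs from a common state then produce hash collisions, unless the approximate posterior has suppressed nearly all of the amplified noise. Suppressing it costs about $\frac12KL$ nats per unit time.

We also prove a matching upper bound, which holds for every Lipschitz drift and is attained by Gaussian marginals. In the worst case, therefore, flows, mixtures and divergence-free corrections give no leading-order improvement over the simplest Gaussian family.

## 2 Problem Statement

**Model.** The prior on paths in $\mathbb R^K$ is

$$\mathbb P:\quad dx(t)=f_p(x(t))\,dt+dw(t),\qquad x(0)\sim\mathcal N(\mu_0,V_0),\qquad 0\le t\le T,\tag{1}$$

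where $f_p$ is $L$-Lipschitz and $V_0\succ0$. Any constant nondegenerate diffusion coefficient reduces to (1) by a linear change of coordinates. Given the path, the observations $y_j\sim\mathcal N(Cx(t_j),R)$, $1\le j\le N$, are independent, with $R\succ0$. We write $\mathbb Q^\star$ for the posterior and $V_T$ for the prior covariance of $x(T)$.

**Approximation gap.** The gap of a path law $\mathbb Q$ is

$$\operatorname{gap}(\mathbb Q)=D_{\rm KL}(\mathbb Q\|\mathbb Q^\star).$$

We ask how small it can be made when $\mathbb Q$ is simulation-free and the data are drawn from the model.

## 3 Background

### 3.1 Variational inference for latent SDE models

A variational law is a Markov diffusion $dx=f_q(x,t)\,dt+dw$ with finite KL divergence to $\mathbb P$. Let $q_t$ denote its marginals and $p_0$ the prior initial law. Its negative evidence lower bound (ELBO) is

$$\mathcal L(\mathbb Q)=-\sum_j\mathbb E_{\mathbb Q}\log p(y_j\mid x(t_j))+D_{\rm KL}(q_0\|p_0)+\frac12\int_0^T\mathbb E_{\mathbb Q}\|f_q-f_p\|_2^2\,dt.\tag{2}$$

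The last two terms sum to $D_{\rm KL}(\mathbb Q\|\mathbb P)$, and $\operatorname{gap}(\mathbb Q)=\mathcal L(\mathbb Q)-\mathcal L(\mathbb Q^\star)$.

### 3.2 Simulation-based VI

A simulation-based method with a neural drift [1] needs only to sample $q_0$ and evaluate $f_q$. In particular, it can take $f_q=f_p$. This is the only simulation-based posterior that we will need.

### 3.3 Simulation-free VI

Simulation-free methods choose tractable marginals $q_t$ and a velocity $v$ that transports them. They then set $f_q=v+\frac12\nabla\log q_t$, where $v$ includes any divergence-free correction. We keep only two features of this construction.

**Definition 1.** Let $\delta=1/(KT)$. A variational law $\mathbb Q$ is *simulation-free with budget* $\beta\in\mathbb N$ if there are Boolean circuits of total size at most $\beta$ with the following properties.

- **Sampling.** Given an integer time $t\le T$ and random bits, a circuit returns a point $\hat x$. This point can be coupled with $x\sim q_t$ so that $\|\hat x-x\|_2\le\delta/\beta$ with probability at least $1-\delta$.
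- **Evaluation.** From a fixed-point truncation of $(x,t)$, circuits compute vectors $\hat f(x,t)$ and $\hat s(x,t)$ of norm at most $\beta$ such that
$$\int_0^T\mathbb E_{\mathbb Q}\big[\|\hat f-f_q\|_2^2+\|\hat s-\nabla\log q_t\|_2^2\big]\,dt\le\delta^2.$$

Size counts gates and wires. With *oracle access*, the circuits may also contain gates that return bits of $f_p$ at any requested point.

The circuits may depend arbitrarily on the model and the data. We impose no architecture or smoothness, and we allow the cost to grow with $T$. Gaussian families [2, 3, 5], Helmholtz corrections of any fixed degree [4], mixtures [6], and flows with tractable inverses and Jacobians all have polynomial budget when their sizes, magnitudes and condition numbers are polynomially bounded.

## 4 The worst-case gap of simulation-free variational inference

We first bound the gap of a Gaussian family on every model (Section 4.1). We then describe the obstruction to doing better (Section 4.2) and state the matching lower bound (Section 4.3).

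### 4.1 A guarantee for Gaussian one-time marginals

Define

$$\mathcal I=V_0^{-1}+NC^\top R^{-1}C,\qquad \Lambda=(L^2I+\mathcal I/T)^{1/2},\qquad S=\tfrac12\Lambda^{-1}.$$

For a mean path $m$, let $\mathbb Q_m$ have marginals $\mathcal N(m(t),S)$ and drift $\dot m(t)-\frac12S^{-1}(x-m(t))$. The covariance depends on neither time nor the observed values.

> **Theorem 1 (Gaussian approximation of nonlinear posteriors).** For every model in Section 2,
> $$\mathbb E_y\inf_{m\in C^1}\operatorname{gap}(\mathbb Q_m)\le\frac T2\operatorname{tr}\Lambda+\frac14\log\det(4\Lambda^2V_0V_T).\tag{3}$$

*Proof.* Take $m$ to be a random trajectory of the posterior probability flow and compare the two ELBOs term by term. The cross term between the posterior control and the drift mismatch averages to zero over the data. See Appendix B. $\square$

The first term in (3) is at most $\frac12KLT+\frac12\sqrt{KT\operatorname{tr}\mathcal I}$. Call the observations *weakly informative* if $\operatorname{tr}\mathcal I=o(KL^2T)$. In this regime the gap is at most $(\frac12+o(1))KLT$, provided that the horizon is long enough to dominate the logarithmic term.

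### 4.2 Time reversal and collisions

The time reversal of $\mathbb Q$ has drift $-f_q+\nabla\log q_t$ [8, 9]. Both terms are available under Definition 1. One can therefore draw a state from a simulation-free law and then draw many independent histories that lead to it.

Our prior has two blocks of about $K/2$ coordinates, which exchange roles at regular intervals. At the start of each stage, a smooth hash of the source block is written into the target block. The source then contracts at unit rate until it is lost in the noise. Meanwhile the target expands at unit rate, which amplifies fresh noise and prepares it to be the next source.

All plausible histories of a given state have nearly the same hash. If collisions are hard to find, the histories sampled from $\mathbb Q$ must cluster around a short list of points. The prior, however, spreads its mass over a volume that grows like $e^{Kt/2}$ during each stage. A law that stays near the lists pays for the logarithm of this volume in every stage.

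The hash must resist collisions on all real inputs, since $\mathbb Q$ could cheaply move its mass onto the boundaries of a rounding scheme. To obtain the constant $\frac12$, it must also use barely more output coordinates than input coordinates. Appendix C constructs such a hash from an embedded torus.

### 4.3 No simulation-free family does better

> **Theorem 2 (Irreducible gap).** Fix $\epsilon\in(0,\frac12)$ and $a>0$. Let $T=T(K)\le K^a$ satisfy $T/\log K\to\infty$. For odd $K\to\infty$, there are two random models with bounded autonomous drift, Lipschitz bound $L=1+1/K$, initial law $\mathcal N(0,I)$ and linear-Gaussian observations, such that the following hold.
>
> **(a) Expressivity.** In the first model, with probability $1-o(1)$ over the drift and data, every simulation-free law with oracle access and budget at most $2^K$ satisfies
> $$\operatorname{gap}(\mathbb Q)\ge\left(\tfrac12-\epsilon\right)KLT.\tag{4}$$
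>
> **(b) Efficient algorithms.** In the second model, the drift is an explicit gated network with $O(K)$ sinusoidal and clipping units. Suppose the short integer solution assumption of Appendix C.5 holds. Consider any polynomial-size randomized algorithm that is given the weights and the data. The probability that it outputs circuits for a simulation-free law of polynomial budget violating (4) is $o(1)$.
>
> **(c) Separation and sharpness.** In both models, the simulation-based choice $\mathbb Q=\mathbb P$ has expected gap at most $KT/\log K$. The right side of (3) is at most $(\frac12+o(1))KLT$, and Gaussian laws of polynomial budget achieve this expected gap.
>
> Parts (a) and (b) also hold without observations, in which case simulation-based VI is exact.

*Proof.* A smaller gap would let repeated backward simulation find many inputs with a common hash. This is impossible for a random hash in (a), and it solves a lattice problem in (b). See Appendix C. $\square$

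Part (a) holds simultaneously for all parameter values, so neither better optimization nor more training can evade it. The assumption in (b) follows from the worst-case hardness of approximating short independent lattice vectors within polynomial factors.

**Degradation in learning.** The gap acts as a penalty on the true dynamics.

> **Corollary 1.** In the setting of Theorem 2(a), suppose that we choose between the true drift and the linear drift $-x/2$ by maximizing the expected per-trial ELBO. With probability $1-o(1)$ over the drift, simulation-free VI with budget at most $2^K$ selects the linear drift. Simulation-based VI selects the true drift.

*Proof.* The data favor the true drift by order $KT/\log K$ nats, while its gap has order $KT$. See Appendix C.6. $\square$

## 5 Related Work

**Variational families for diffusions.** The closest earlier results are those of Smith et al. [4]. They prove exactness in the conjugate setting, and a lower bound for two fixed choices of drift on a rotating linear model. That lower bound is removed by their correction or by Gauge Matching [5], whereas Theorem 2 applies after any correction. Sanz-Alonso and Stuart [10] bound the KL error of Gaussian approximations to unconditioned diffusions in the small-noise limit. Theorem 1 concerns posteriors and requires no small parameter. Its proof uses Nelson's decomposition into current and osmotic velocities [11].

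**Computational barriers for diffusions.** Posterior sampling [12], score estimation [13] and denoising [14] can be computationally hard. Those results concern accurate computation for a given distribution. They do not give an extensive ELBO gap, because VI may replace that distribution by an easier one that is nearly singular to it. Theorem 2 bounds the cost of every such replacement, on models where simulation-based inference is easy.

**Collision resistance.** The principle that an efficient sampler cannot access the entropy hidden behind a hash is the *inaccessible entropy* of Haitner et al. [15]. The use of multi-collisions against adversaries with stored advice follows Bitansky et al. [16]. Our explicit hash is a continuous form of Ajtai's [17]. Related links between neural networks and cryptographic hardness appear in [18, 19]. Lemma 1 is a dimension-free variant of weak error bounds for measurable drifts [20].

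## 6 Discussion

Tractable marginals make a diffusion easy to simulate in both directions of time, while a generative model need only be easy to simulate forward. We have shown that this difference costs $\frac12KLT$ nats in the worst case under weak observations, and that the cost can change which dynamics are learned.

Several limitations remain. The lower bound uses designed systems whose state range exceeds the noise scale by a polynomial factor in $K$. It does not preclude large gains on particular models, such as those reported in [4–6]. Theorem 1 guarantees that a good mean path exists but gives no algorithm for finding it, and we claim sharpness only for weak observations. Finally, Definition 1 requires the score to be computable at a given state. Posteriors that avoid this requirement, for example through auxiliary variables or short simulated segments, are the natural candidates for closing the gap.

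# Appendix

Appendix A collects tools. Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Corollary 1.

**Notation.** We write $h(q)$ for differential entropy and $\|\cdot\|$ for the Euclidean norm.

## A Background on time reversal and simulation

### A.1 Diffusions of finite relative entropy

Let $\mathbb Q$ be a Markov law with $D_{\rm KL}(\mathbb Q\|\mathbb P)<\infty$. Girsanov's theorem gives it a drift $f_q$. Grönwall's inequality gives $\mathbb E_{\mathbb Q}\sup_t\|x(t)\|^2<\infty$, so $\mathbb Q$ also has finite KL divergence to a stationary Ornstein–Uhlenbeck process. The following published results therefore apply.

**(F1) Time reversal [8, 9].** The score $s=\nabla\log q_t$ exists weakly for almost every $t$, and $\int_0^T\mathbb E_{\mathbb Q}\|s\|^2dt<\infty$. The reversed process is a unit-noise diffusion with drift $-f_q+s$, evaluated at the original time.

**(F2) Probability flow [8, 9].** The velocity $v=f_q-\frac12s$ satisfies $\partial_tq_t+\nabla\cdot(q_tv)=0$ weakly, and
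$$h(q_T)-h(q_0)=-\int_0^T\mathbb E_{\mathbb Q}[v\cdot s]\,dt.$$
This identity is obtained by equating the forward and backward Girsanov formulas for the KL divergence to the Ornstein–Uhlenbeck process.

**(F3) Superposition [21, Theorem 8.2.1].** Since $v\in L^2(q_t\,dt)$, there is a random path $m\in H^1([0,T];\mathbb R^K)$ with $m(t)\sim q_t$ for every $t$ and $\dot m(t)=v(m(t),t)$ almost everywhere.

We also use the following consequence of data processing, valid for any two laws and any event $E$:

$$D_{\rm KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2.\tag{5}$$

### A.2 Simulation with a measurable drift

Definition 1 assumes no smoothness, so we need a simulation scheme that uses none.

**Lemma 1.** Let $F:\mathbb R^K\times[0,\Delta]\to\mathbb R^K$ be measurable with $\|F\|\le\lambda$, where $\lambda,\Delta\ge1$. Let $Y$ solve $dY=F(Y,t)\,dt+dw$ from $z$. Let $Y'$ start at $z'$, move as a Brownian motion, and jump by $F(Y'(t-),t)/\nu$ at the times of an independent Poisson process of rate $\nu$. Then, with an absolute implied constant,

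$$\operatorname{TV}(Y(\Delta),Y'(\Delta))=O\big(\lambda\|z-z'\|+\lambda^3\Delta/\sqrt\nu\big).$$

*Proof.* First let $F$ and a test function $|\phi|\le1$ be smooth with bounded derivatives. Put $U_t(z)=\mathbb E[\phi(Y(\Delta))\mid Y(\Delta-t)=z]$, so that $|U_t|\le1$.

Differentiating the Gaussian kernel in one direction at a time shows that the heat semigroup satisfies
$$\|\nabla P_\sigma\phi\|\le\sigma^{-1/2}\sup|\phi|,\qquad \|\nabla^2P_\sigma\phi\|_{\rm op}\le2\sigma^{-1}\sup|\phi|.$$
Hence the Hölder seminorm satisfies $[\nabla P_\sigma\phi]_{1/2}\le2\sigma^{-3/4}\sup|\phi|$. Duhamel's formula reads

$$U_{t+\sigma}=P_\sigma U_t+\int_0^\sigma P_{\sigma-\sigma'}(F\cdot\nabla U_{t+\sigma'})\,d\sigma'.$$

Let $\sigma_*=(2\pi\lambda)^{-2}$, and let $G$ be the supremum of $\sqrt\sigma\|\nabla U_{t+\sigma}\|$ over space and $\sigma\le\sigma_*$. The formula gives $G\le1+\pi\lambda\sqrt{\sigma_*}\,G$, so $G\le2$. Applying it again, for $\sigma\le\sigma_*$,

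$$[\nabla U_{t+\sigma}]_{1/2}\le2\sigma^{-3/4}+4\lambda\int_0^\sigma(\sigma-\sigma')^{-3/4}\sigma'^{-1/2}d\sigma'=O(\sigma^{-3/4}).$$

Thus $U_\Delta$ is $O(\lambda)$-Lipschitz, and $[\nabla U_t]_{1/2}=O(\min(t,\sigma_*)^{-3/4})$.

The generators of $Y$ and $Y'$, applied to $U_t$, differ by at most $\lambda^{3/2}\nu^{-1/2}[\nabla U_t]_{1/2}$. Dynkin's formula now gives
$$|\mathbb E\phi(Y'(\Delta))-U_\Delta(z')|=O(\lambda^3\Delta/\sqrt\nu),$$
which proves the smooth case.

For measurable $F$, take mollifications with the same bound that converge almost everywhere. The laws of $Y$ converge in total variation by Girsanov's theorem and dominated convergence. Given the Poisson times, the pre-jump positions and endpoint of $Y'$ have a joint density that is a product of Gaussian densities. It converges almost everywhere, so Scheffé's lemma gives convergence for $Y'$ as well. $\square$

## B The Gaussian upper bound

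*Proof of Theorem 1.* We choose a random mean path, compare the ELBOs for fixed data, and then average over the data.

**Step (i): The mean path.** Fix $y$. The posterior is Markov, and it has finite KL divergence to $\mathbb P$ because the likelihood is bounded. Write its drift as $f_p+u$, and let $q_t$, $s$ and $v=f_p+u-\frac12s$ be its marginals, score and velocity. Draw $m$ as in (F3).

The functional $\mathcal L(\mathbb Q_m)$ is continuous on $H^1$, in which $C^1$ is dense. It therefore suffices to bound the expected gap of this random $\mathbb Q_m$.

**Step (ii): Comparison at fixed data.** Let $\zeta\sim\mathcal N(0,S)$ be independent of $m$, and put $e=f_p(m+\zeta)-f_p(m)$. Below, $u$, $s$, $v$ and $f_p$ are evaluated at $m(t)$. The path integrand in (2), averaged over $m$, is

$$\begin{aligned}
\tfrac12\mathbb E\|u-\tfrac12s-\tfrac12S^{-1}\zeta-e\|^2
={}&\tfrac12\mathbb E\|u-\tfrac12s\|^2+\tfrac18\operatorname{tr}S^{-1}+\tfrac12\mathbb E\|e\|^2\\
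&-\mathbb E[u\cdot e]+\tfrac12\mathbb E[(s+S^{-1}\zeta)\cdot e].
\end{aligned}$$

Integration by parts in $m(t)$ and in $\zeta$ gives

$$\begin{aligned}
\mathbb E[s\cdot e]&=\mathbb E\,\nabla\cdot f_p(m)-\mathbb E\,\nabla\cdot f_p(m+\zeta),\\
\mathbb E[S^{-1}\zeta\cdot e]&=\mathbb E\,\nabla\cdot f_p(m+\zeta).
\end{aligned}$$

These identities hold for almost every $t$, since $f_p$ is Lipschitz and $q_t$ has finite Fisher information and second moment. Their sum is $\mathbb E\,\nabla\cdot f_p(m)=-\mathbb E[s\cdot f_p]$. Moreover,

$$\tfrac12\|u-\tfrac12s\|^2-\tfrac12s\cdot f_p=\tfrac12\|u\|^2-\tfrac12v\cdot s-\tfrac18\|s\|^2.$$

Discard the last term, use $\mathbb E\|e\|^2\le L^2\operatorname{tr}S$, and integrate with (F2). The expected path term exceeds that of $\mathbb Q^\star$ by at most

$$\frac T8\operatorname{tr}S^{-1}+\frac{TL^2}2\operatorname{tr}S+\frac{h(q_T)-h(q_0)}2-\chi(y),\qquad\chi(y)=\int_0^T\mathbb E[u\cdot e]\,dt.$$

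Let $h_S=\frac12\log\det(2\pi\mathrm e S)$. The negative log densities of $p_0$ and of the observations are quadratic. The expected initial and reconstruction terms therefore exceed those of $\mathbb Q^\star$ by exactly $h(q_0)-h_S+\frac12\operatorname{tr}(\mathcal IS)$. Adding the two estimates,

$$\mathbb E_m\operatorname{gap}(\mathbb Q_m)\le\frac T8\operatorname{tr}S^{-1}+\frac T2\operatorname{tr}(\Lambda^2S)+\frac{h(q_0)+h(q_T)}2-h_S-\chi(y).\tag{6}$$

**Step (iii): Averaging over the data.** The field $\bar e(x)=\mathbb E_\zeta f_p(x+\zeta)-f_p(x)$ is bounded and does not depend on $y$. Let $W(t)=x(t)-x(0)-\int_0^tf_p$. Under $\mathbb Q^\star$, this is a Brownian motion with drift $u$, so

$$\chi(y)=\mathbb E_{\mathbb Q^\star}\int_0^T\bar e(x(t))\cdot dW(t).$$

The average of $\mathbb Q^\star$ over $y$ is $\mathbb P$, under which $W$ is a Brownian motion. Hence $\mathbb E_y\chi(y)=0$.

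Conditioning reduces entropy, and Gaussians maximize it at fixed covariance. Thus $\mathbb E_yh(q_t)\le\frac12\log\det(2\pi\mathrm eV_t)$ for $t\in\{0,T\}$. Substituting $S=\frac12\Lambda^{-1}$ in (6) gives (3). $\square$

## C The lower bound

Throughout, $K=2d+1$ is sufficiently large, and implied constants depend only on $\epsilon$ and $a$.

### C.1 Construction

**Parameters.** Put
$$b=\lceil1/\epsilon\rceil,\qquad r=\lfloor d/(b+1)\rfloor,\qquad n=(b-1)r.$$
Then $n/K\to\frac12-\frac1{b+1}$. Fix $\epsilon'\in(\frac1{b+1},\epsilon)$, and choose a constant $\gamma\ge1$ such that

$$\frac{(\frac12-\frac1{b+1})\gamma-(8+2a)}{\gamma+8+2a}>\frac12-\epsilon'.\tag{7}$$

The noise bound, hash amplitude and hash tolerance are
$$B=KT^2,\qquad M=K^5B,\qquad\eta=K^{-4}.$$
The time parameters are
$$\tau=\lceil\gamma\log K\rceil,\quad\kappa=\lceil\log2M\rceil,\quad\Delta=\tau+\kappa+2,\quad N=\lfloor T/\Delta\rfloor,\quad t_j=j\Delta.$$
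Note that $N\to\infty$, and that $M$ and $e^\tau$ are polynomially bounded in $K$.

**The hash.** The torus $\mathbb R^b/\mathbb Z^b$ embeds in $\mathbb R^{b+1}$ by trigonometric polynomials. Start with a circle. Given an embedding $(p,p')$ with first coordinate $p$, add an angle $\theta$ by forming
$$\big((\varrho+p)\cos2\pi\theta,\ (\varrho+p)\sin2\pi\theta,\ p'\big),\qquad \varrho>\max|p|.$$
The result is a smooth embedding of a compact manifold, so it is bi-Lipschitz.

Take $r$ copies, rescale and translate them, and pad with constant coordinates. This gives a $\mathbb Z^{n+r}$-periodic map $\iota:\mathbb R^{n+r}\to[1,\frac54]^d$. It is $O(1)$-Lipschitz in both the Euclidean and maximum norms, and

$$\operatorname{dist}_\infty(\theta-\theta',\mathbb Z^{n+r})=O(\|\iota(\theta)-\iota(\theta')\|_\infty).\tag{8}$$

Let $g:\mathbb R^n\to\mathbb R^r$ be Lipschitz, with all partial derivatives bounded by $2$. The two models differ only in the choice of $g$. Define

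$$H(u)=\iota(u,g(u)).$$

Both $g$ and $H$ are $O(K)$-Lipschitz in both norms.

A *$k$-collision* is a set of $k$ points in $[-e^\tau,e^\tau]^n$, any two of which satisfy
$$\|u-u'\|_\infty>\tfrac12,\qquad\|H(u)-H(u')\|_\infty\le2\eta.$$
By (8), both $u-u'$ and $g(u)-g(u')$ are then within $O(\eta)$ of integer vectors.

**The prior.** The state consists of two blocks in $\mathbb R^d$ and a scalar clock $c$. We first define a time-periodic drift $\bar f(x,t)$ for $t\in\mathbb R$.

Stage $j$ is the interval $[t_j,t_{j+1}]$. Its *source* $X$ is the first block when $j$ is even and the second when $j$ is odd. Its *target* $Z$ is the other block. In local time $\sigma=t-t_j$, set
$$\psi(\sigma)=\max\{0,6\sigma(1-\sigma)\},\qquad\alpha_i(\sigma)=\max\{0,\min(1,\sigma-1,i+2-\sigma)\}.$$
These profiles have integrals $1$ and $i$, and are supported on $[0,1]$ and $[1,i+2]$. Let $\operatorname{clip}$ truncate each coordinate to $[-3Me^\tau,3Me^\tau]$. Define

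$$\begin{aligned}
\bar f_X&=-\alpha_{\tau+\kappa}(\sigma)\operatorname{clip}(X),\\
\bar f_Z&=\psi(\sigma)\,M\,H\!\left(\frac{X_{1:n}}{MK^2}\right)+\alpha_\tau(\sigma)\operatorname{clip}(Z),\\
\bar f_c&=\omega,
\end{aligned}\tag{9}$$

where $\omega=\Gamma B$ and $\Gamma=3Me^\tau\sqrt K$.

The spatial Lipschitz constant of $\bar f$ is $O(1/K)$ for $\sigma\le1$ and at most $1$ afterwards. In time, $\bar f$ is $\Gamma$-Lipschitz. The autonomous drift

$$f_p(x)=\bar f(x,c/\omega)$$

is therefore $(1+1/K)$-Lipschitz, and its norm is polynomially bounded in $K$. Let $\mathbb P$ and $\bar{\mathbb P}$ be the laws with drifts $f_p$ and $\bar f$, both started from $\mathcal N(0,I)$.

**The observations.** At times $t_1,\dots,t_N$ we observe both blocks, divided by $Me^\tau$, with noise covariance $R=I_{2d}$.

### C.2 Properties of the prior

Let $\bar W(t)=x(t)-x(0)-\int_0^t\bar f$, and define the event
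$$\mathcal G=\Big\{\|x(0)\|_\infty\le B,\ \sup_{t\le T}\|\bar W(t)\|_\infty\le B\Big\}.$$

**Lemma 2.** We have $\mathbb P(\mathcal G^c)\le e^{-K^2T^3/9}$. If $D_{\rm KL}(\mathbb Q\|\mathbb P)\le KT$, then $\mathbb Q(\mathcal G^c)\le\delta$ and
$$D_{\rm KL}(\mathbb Q\|\bar{\mathbb P})\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\sqrt{2KT}+\tfrac12.$$

*Proof.* Under $\mathbb P$, the initial state and driving noise are bounded by $B/2$ in maximum norm, except with probability at most $4Ke^{-B^2/(8T)}$. When they are so bounded, $|c(t)-\omega t|\le B$, and hence $\|f_p-\bar f\|\le\Gamma B/\omega=1$. Then $\|\bar W\|_\infty\le B/2+T\le B$. This proves the first claim, and (5) gives the second.

Under $\mathbb Q$ we have $\int\mathbb E\|f_q-f_p\|^2dt\le2KT$. The variational formula for KL divergence, applied to $c(0)^2/4$, gives $\mathbb E\,c(0)^2\le4KT+2$. Thus $\mathbb E|c(t)-\omega t|^2=O(KT^2)$, and
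$$\int_0^T\mathbb E_{\mathbb Q}\|f_p-\bar f\|^2dt=O(KT^3/B^2)\le1.$$
The last claim follows from Girsanov's formula and the triangle inequality in $L^2$. $\square$

Write $X_j$ and $Z_j$ for the source and target of stage $j$ at time $t_j$. The input to the hash in that stage is $u_j=(X_j)_{1:n}/(MK^2)$.

**Lemma 3.** On $\mathcal G$, for $0\le j\le N$,
$$\|X_j\|_\infty\le2Me^\tau,\qquad\|Z_j\|_\infty\le3B,\qquad|c(t_j)-\omega t_j|\le2B.\tag{10}$$
For $j<N$,
$$\|X_{j+1}/(Me^\tau)-H(u_j)\|_\infty\le\eta/2.\tag{11}$$
Moreover, clipping is inactive up to time $t_N$.

*Proof.* The clock bound is immediate, and (10) holds at $j=0$. Suppose it holds at $j$.

During $0\le\sigma\le1$, the source moves by at most $2B$, so $MH$ changes by $O(B/K)\le B$. At $\sigma=1$, the target is therefore within $3B+2B+B=6B$ of $MH(u_j)$.

For $\sigma\ge1$, solve the linear equations without clipping. For a positive monotone weight $\phi$, integration by parts gives $\|\int\phi\,d\bar W\|_\infty\le2B\max\phi$. This has two consequences.

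- The target stays below $e^\tau(\frac54M+8B)\le2Me^\tau$ and ends within $8Be^\tau$ of $Me^\tau H(u_j)$.
- The source stays below $2Me^\tau+4B$ and ends below $e^{-\tau-\kappa}(2Me^\tau+2B)+2B\le3B$.

Neither block reaches the clipping level, so this solution also solves (9). Exchanging the roles of the blocks gives (10) at $j+1$. Finally, $8B/M\le\eta/2$ gives (11). $\square$

The next lemma shows that the prior is very unlikely to have a predictable past.

**Lemma 4.** For $1\le j<N$, let $\mathcal A_j(\xi)$ be a list of at most $\rho$ points of $\mathbb R^n$ that depends measurably on $\xi\in\mathbb R^K$. Let $E$ be the event that $\mathcal G$ holds and
$$\operatorname{dist}_\infty\big(u_j,\mathcal A_j(x(t_{j+1}))\big)\le\tfrac12\quad\text{for all }1\le j<N.$$
Then
$$\bar{\mathbb P}(E)\le\big(\rho\,(MK^2)^K\big)^Ne^{-(N-1)n\tau}.$$

*Proof.* By Lemma 3, we may remove the clipping. Given the state at local time $1$, the coordinates at the end of a stage are then independent Gaussians.

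The noise received during $[1,2]$ gives each target coordinate variance at least $e^{2\tau-1}$. The noise received during $[\Delta-1,\Delta]$ gives every other coordinate variance at least $e^{-1}$. Since $e<2\pi$, each stage has transition density at most $e^{-d\tau}$. The joint density of $(x(t_1),\dots,x(t_N))$ is thus at most $e^{-Nd\tau}$.

We now bound the volume of the set allowed by (10) and the lists. For $j<N$ and fixed $x(t_{j+1})$, the allowed values of $x(t_j)$ have volume at most
$$\rho\,(MK^2)^n(4Me^\tau)^{d-n}(6B)^{d+1}\le\rho\,(MK^2)^Ke^{(d-n)\tau}.$$
The allowed values of $x(t_N)$ have volume at most $(MK^2)^Ke^{d\tau}$. Integrate in the order $j=1,\dots,N$, and multiply by the density bound. $\square$

### C.3 A small gap yields collisions

Let $\mathbb Q$ have budget $\beta$. Fix $2\le k\le4^K$, and put $\rho=\lceil k/\delta\rceil$. The *backward search at stage $j$* is the following procedure.

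1. Use the sampling circuit once at time $t_{j+1}$ to obtain $\hat\xi$.
2. Starting from $\hat\xi$, run the scheme of Lemma 1 for time $\Delta$, with $F(x,\sigma)=(\hat s-\hat f)(x,t_{j+1}-\sigma)$ and $\nu=(\beta^3\Delta/\delta)^2$. Record the first $n$ source coordinates of stage $j$, divided by $MK^2$. If more than $\nu\Delta/\delta$ jumps occur, stop and record zero.
3. Repeat step 2 independently to obtain outputs $u^{(1)},\dots,u^{(\rho)}$.

The number of circuit evaluations is polynomial in $\beta$, $k$ and $K$.

**Proposition 1.** If $D_{\rm KL}(\mathbb Q\|\mathbb P)\le(\frac12-\epsilon')KT$, then for some $1\le j<N$, the outputs of the search contain a $k$-collision with probability greater than $\delta$.

*Proof.* Suppose that this probability is at most $\delta$ for every $j$. We show that the search predicts its own last output, then that it predicts the true past under $\mathbb Q$, and finally that this contradicts Lemma 4.

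**Step (i): The search predicts its last output.** Fix $j$. Let $\hat X$ be the block of $\hat\xi$ that is the source of stage $j+1$, and put
$$\mathcal F(\hat\xi)=\{u\in[-e^\tau,e^\tau]^n:\|H(u)-\hat X/(Me^\tau)\|_\infty\le\eta\}.$$
Call an output *new* if it lies in $\mathcal F(\hat\xi)$ and is at maximum-norm distance greater than $\frac12$ from every earlier output.

Any $k$ new outputs form a $k$-collision, so the expected number of new outputs is at most $k+\rho\delta$. Given $\hat\xi$, the outputs are i.i.d. The probability that the $i$th is new is therefore nonincreasing in $i$. It follows that
$$\Pr[u^{(\rho)}\text{ is new}]\le k/\rho+\delta\le2\delta.\tag{12}$$

**Step (ii): The search predicts the true past.** Draw a path from $\mathbb Q$, and let $\xi=x(t_{j+1})$. Draw $\hat\xi$ given $\xi$ from the coupling in Definition 1, using auxiliary randomness independent of the path. Let $\mathcal A_j$ consist of the first $\rho-1$ outputs from $\hat\xi$.

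On this stage, compare the reversal of $\mathbb Q$ with the diffusion that has drift $F$ and the same initial law. By (F1), Definition 1 and Girsanov's theorem, the KL divergence from the first to the second is at most $\delta^2$. By Pinsker's inequality, their transition kernels from $\xi$ differ by at most $\delta$ in expected total variation.

Now apply Lemma 1 with $\lambda=2\beta$. Except with probability $\delta$, we have $\|\xi-\hat\xi\|\le\delta/\beta$. The jump limit is exceeded with probability at most $\delta$. The law of $u_j$ given $\xi$ and the law of $u^{(\rho)}$ given $\hat\xi$ thus differ by $O(\delta)$ in expected total variation.

Given $(\xi,\hat\xi)$, both variables are independent of $\mathcal A_j$. We may therefore replace $u^{(\rho)}$ by $u_j$ in (12) at a cost of $O(\delta)$. By Lemmas 2 and 3, $u_j\in\mathcal F(\hat\xi)$ except with probability $2\delta$. Hence
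$$\Pr[\operatorname{dist}_\infty(u_j,\mathcal A_j)>\tfrac12]=O(\delta).$$

Take a union bound over $j$, and fix a favorable value of all auxiliary randomness. Each list becomes a measurable function of $x(t_{j+1})$. The event $E$ of Lemma 4 then satisfies $\mathbb Q(E)\ge1-O(N\delta)=1-o(1)$.

**Step (iii): The cost of a predictable past.** By (5) and Lemma 4,
$$D_{\rm KL}(\mathbb Q\|\bar{\mathbb P})\ge(1-o(1))\big[(N-1)n\tau-NK\log(MK^2)-N\log\rho\big]-\log2.$$
Here $\log\rho=O(K)$. Both $\log(MK^2)$ and $\kappa+2$ are at most $(8+2a)\log K$, and $N\sim T/\Delta$. After division by $KT$, the lower bound is therefore at least the left side of (7), minus $o(1)$. This contradicts Lemma 2 and the assumed bound on $D_{\rm KL}(\mathbb Q\|\mathbb P)$.

All of these estimates are uniform in $g$, $\beta$ and $\mathbb Q$. $\square$

### C.4 The first model: a random hash

Assign independent uniform vectors $G_v\in[0,1]^r$ to the points $v\in\frac12\mathbb Z^n$. Triangulate each grid cube by the ordering of its coordinates (the Kuhn triangulation), and let $g$ be the piecewise-linear interpolant. Each partial derivative is twice a difference of adjacent values, so it is bounded by $2$. A query to $f_p$ depends on at most $n+1$ of the $G_v$.

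**Proposition 2.** With probability $1-o(1)$ over $g$, every simulation-free law with oracle access and budget at most $2^K$ has $D_{\rm KL}(\mathbb Q\|\mathbb P)>(\frac12-\epsilon')KT$.

*Proof.* Take $k=4^K$. Fix the budget, the circuits, the stage and the randomness of the search. For this fixed choice, the search is a deterministic procedure that makes $2^{O(K)}$ queries and returns $2^{O(K)}$ points.

Fix an offset $\theta\in\eta\mathbb Z^n\cap[0,1)^n$, and take the corners of a grid cube containing $\theta$. Their translates by $z\in\mathbb Z^n$ partition $\frac12\mathbb Z^n$ into groups indexed by $z$. Whenever a query needs a value $G_v$, reveal its entire group. At the end, for each output $u^{(i)}$, also reveal the group of an integer vector nearest to $u^{(i)}-\theta$. At most $J=2^{O(K)}$ groups are revealed.

The groups are independent and identically distributed. The values $g(\theta+z)$, listed in order of revelation, are therefore i.i.d., even though the groups are chosen adaptively. Their coordinates are independent. Each coordinate is a convex combination of independent uniforms with one weight at least $1/(n+1)$, so it has density at most $n+1$ on $[0,1]$.

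One such value lies within $O(K\eta)$ of a given point modulo $\mathbb Z^r$ with probability at most $O(K^2\eta)^r\le K^{-r}$. Since $r=\Theta(K)$, the probability that some $k$ revealed values agree to this accuracy is at most
$$J^kK^{-r(k-1)}\le2^{-k}.$$

Suppose now that the outputs contain a $k$-collision. By (8), for one of the $K^{4n}$ offsets, its points have the form $\theta+z+O(\eta)$ with distinct integer vectors $z$. The corresponding values $g(\theta+z)$ agree modulo $\mathbb Z^r$ up to $O(K\eta)$. The search thus finds a $k$-collision with probability at most $K^{4n}2^{-k}$ over $g$.

Average over the randomness of the search and apply Markov's inequality. Then take a union bound over the stages and the $2^{O(K2^K)}$ choices of budget and circuits. The probability over $g$ that any choice succeeds with probability greater than $\delta$ is at most
$$\delta^{-1}NK^{4n}\,2^{O(K2^K)}\,2^{-4^K}=o(1).$$
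Proposition 1 completes the proof. $\square$

### C.5 The second model: an explicit hash

**Assumption (Short integer solution).** Fix any integer $b\ge2$ and any sequence of primes $\mathfrak p\le r^{O(1)}$, and let $A\in\mathbb Z_{\mathfrak p}^{r\times(b-1)r}$ be uniform. Given $A$, every polynomial-size randomized circuit has probability $r^{-\omega(1)}$ of finding a nonzero integer vector $(z,z')$ such that
$$Az\equiv z'\pmod{\mathfrak p},\qquad\|(z,z')\|_\infty\le\mathfrak p/r^2.\tag{13}$$

This is Ajtai's problem [17] in normal form. For a polynomially bounded prime modulus that exceeds the Euclidean norm bound by a factor growing faster than $\sqrt{r\log r}$, solving it is at least as hard as approximating the shortest independent vectors problem within a polynomial factor on every $r$-dimensional lattice [22, 23]. In (13), that factor is at least $r^{3/2}/\sqrt b$.

Choose a prime $\mathfrak p\in[K^2e^\tau,3K^2e^\tau]$. Represent the entries of $A$ in $\{0,\dots,\mathfrak p-1\}$, and set
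$$g(u)=Au/\mathfrak p.$$
Every coordinate of $H$ is then a constant plus $O(1)$ sinusoids of linear functions of $u$. Thus (9) is a network of the form stated in Theorem 2(b).

**Proposition 3.** Under this assumption, a polynomial-size algorithm given $(A,y)$ has probability $o(1)$ of outputting circuits for a simulation-free law of polynomial budget with $D_{\rm KL}(\mathbb Q\|\mathbb P)\le(\frac12-\epsilon')KT$.

*Proof.* We first show that a $2$-collision $\{u,u'\}$ solves (13). By (8), $u-u'=z+O(\eta)$ for an integer vector $z$. This vector is nonzero, and $\|z\|_\infty\le2e^\tau+1\le\mathfrak p/r^2$. Again by (8), $Az/\mathfrak p$ is within $O(K\eta)\le r^{-2}$ of $\mathbb Z^r$. So $z$ and the least absolute residue of $Az$ satisfy (13).

Suppose that the algorithm succeeds with probability at least $\pi_0>0$ for infinitely many $K$. Given $A$, simulate $y$ to total variation error $o(1)$ by applying Lemma 1 to $f_p$ on each stage. Run the algorithm, and then run the backward search with $k=2$ at every stage. Round all differences between pairs of outputs and test (13). By Proposition 1, this succeeds with probability at least $(\pi_0-o(1))\delta$.

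The procedure uses polynomially many operations, and polynomially many bits of precision suffice. The drift $f_p$ can be evaluated to any inverse-polynomial accuracy, which is enough by Girsanov's theorem. The computed fields are constant on the cells of a dyadic grid with polynomially many bits. The Poisson times and Gaussian increments have densities, so with polynomially many additional bits the rounded and exact runs query the same cells, except with probability $o(\delta)$.

We have obtained a polynomial-size circuit that solves (13) with inverse-polynomial probability, which contradicts the assumption. $\square$

### C.6 From the prior to the posterior

*Proof of Theorem 2.* Without observations, $\mathbb Q^\star=\mathbb P$, and Propositions 2 and 3 give (a) and (b).

With observations, drop the Gaussian normalizing constant from the ELBO. Put
$$\Phi(x,y)=\frac12\sum_j\|y_j-Cx(t_j)\|^2,\qquad D(y)=\mathbb E_{x\sim\mathbb P}\,\Phi(x,y).$$
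Then $\mathcal L(\mathbb Q)=D_{\rm KL}(\mathbb Q\|\mathbb P)+\mathbb E_{\mathbb Q}\Phi$, and $0\le\mathcal L(\mathbb Q^\star)\le\mathcal L(\mathbb P)=D(y)$. Consequently,

$$\operatorname{gap}(\mathbb P)\le D(y),\qquad\operatorname{gap}(\mathbb Q)\ge D_{\rm KL}(\mathbb Q\|\mathbb P)-D(y).\tag{14}$$

On $\mathcal G$ and for $j\ge1$, Lemma 3 places one block of $Cx(t_j)$ in $[1-\eta,\frac54+\eta]^d$ and the other in $[-\eta,\eta]^d$. The event $\mathcal G^c$ contributes negligibly to second moments, by Lemma 2 and the polynomial bound on the drift. Therefore

$$\mathbb E_yD(y)\le\big(1+\tfrac1{32}+o(1)\big)Nd\le KT/\log K.\tag{15}$$

By Markov's inequality, $D(y)\le KT/\sqrt{\log K}$ with probability $1-o(1)$. Since $\epsilon'<\epsilon$, combining (14) with Propositions 2 and 3 proves (a) and (b). Equations (14) and (15) also prove the first claim of (c).

In both models, $\mathcal I\preceq2I$ and $V_T\preceq K^{O(1)}I$. The right side of (3) is thus at most
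$$\tfrac12KT\sqrt{L^2+2/T}+O(K\log K)=(\tfrac12+o(1))KLT.$$

It remains to check the budget of the Gaussian laws. Except on data of exponentially small probability, $\|y\|$ is polynomially bounded. For such data, a nearly optimal mean has polynomially bounded $\|m(0)\|$ and $\|\dot m\|_{L^2}$. Replace it by its piecewise-linear interpolant on a sufficiently fine grid of polynomial size. The path moves uniformly by an arbitrarily small inverse-polynomial amount, and its derivative is replaced by cell averages. Jensen's inequality and the Lipschitz bound show that (2) increases by $o(1)$. The resulting Gaussian law has polynomial budget. On the exceptional data, take $m=0$, which contributes $o(1)$ to the expected gap. $\square$

*Proof of Corollary 1.* Keep the same normalization. By (15), simulation-based VI gives the true model an expected negative ELBO of at most $1.04\,Nd$.

The bounds on $Cx(t_j)$ used above also give
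$$\big(\tfrac32-o(1)\big)Nd\le\tfrac12\mathbb E\|y\|^2\le\big(\tfrac{57}{32}+o(1)\big)Nd.$$
The linear model assigns $y$ a centered Gaussian law with covariance between $I$ and $(1+o(1))I$. Its expected negative ELBO is therefore at least $1.49\,Nd$ for every variational family. Its own prior is simulation-free and attains at most $1.8\,Nd$.

Finally, by Proposition 2, every simulation-free law of budget at most $2^K$ gives the true model a negative ELBO greater than $(\frac12-\epsilon')KT$, whatever the data. Since $Nd=O(KT/\log K)$, simulation-free VI prefers the linear model, while simulation-based VI prefers the true one. $\square$
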